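\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\di}{d_{\rm I}}
\newcommand{\db}{d_{\rm B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of Sharp Stability Bounds for Representations of Multiparameter Persistence Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiparameter persistent homology describes the shape of a data set along several scales at once, and it must be turned into vectors before most learning methods can use it. Loiseaux, Carri\`ere and Blumberg introduced such vectors for direct sums of interval modules, and their main theorem consists of three stability inequalities. In this article, we give a one-page proof of stability that uses only the definition of an interleaving and Fubini's theorem. The original theorem cannot be proved exactly as printed, because each of its three inequalities has counterexamples. We prove a corrected statement with optimal constants. With two or more filtration parameters, it implies each printed inequality for every choice of representation and constants for which that inequality is true.
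\end{abstract}

\section{Introduction}

Topological data analysis summarizes data through the homology of a growing family of spaces. When the family depends on one parameter, the summary is a list of intervals, the barcode. When it depends on $n\ge2$ parameters, no such list exists in general. One remedy is to approximate the persistence module by a direct sum of interval modules, called a \emph{candidate decomposition}.

Loiseaux, Carri\`ere and Blumberg~\cite{LCB} turn a candidate decomposition into a function on $\R^n$. They measure how much of a window of radius $\delta$ each summand occupies, and then take a mean, a weighted mean, or a maximum over the summands. They call the results \emph{Stable Candidate Decomposition Representations} (S-CDRs). Their main result~\cite[Theorem~1]{LCB} bounds the variation of these functions by the bottleneck and interleaving distances.\footnote{Statements and numbering from~\cite{LCB} refer to the arXiv version of June 2023.}

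Our goal is a simpler proof of this result, but the statement itself needs repair. For instance, the squares $[-1,1]^2$ and $[-\frac12,\frac12]^2$ are $\frac12$-interleaved, and they occupy fractions $1$ and $\frac14$ of the window $[-1,1]^2$. The difference is $\frac34$, whereas the third inequality of the theorem bounds it by $\frac12$. Other failures are more serious, and no change of constant removes them.

\paragraph{Contributions.} This article makes two contributions.
\begin{itemize}
\item We give a short, self-contained proof of a corrected stability theorem (Theorem~\ref{thm:main}). One argument, which shrinks a set by $\eps$ along the diagonal, treats all three ways of measuring a summand. One identity then treats both means.
\item We show that, for $n\ge2$, the constants are optimal and every correction is necessary (Proposition~\ref{prop:sharp}). Thus Theorem~\ref{thm:main} falls short of the printed statement only where that statement is false, and in many cases it is stronger.
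\end{itemize}

\paragraph{Related work.} The only earlier argument we know is that of~\cite[Appendix~F]{LCB}. It identifies weights with interleaving distances to zero, rewrites volumes as integrals of such distances, and treats the three measurements separately. It also calls on Landi's stability lemma for restrictions to lines~\cite{Landi} and on the one-parameter isometry theorem. We need none of these steps. We do keep two ideas from that argument: computing volumes along diagonal lines, and splitting a difference of weighted means into a change of values and a change of weights.

Our other ingredients also have precedents. The factorization in Lemma~\ref{lem:transfer} is the standard one behind the stability of the erosion distance of Frosini, Patel and Puuska~\cite{Frosini,Patel,Puuska}, and of Vipond's landscapes~\cite{Vipond}. Fang, Mio and Needham~\cite{FMN} recently obtained erosion bounds for a different, volume-based landscape. Erosions of modules are studied by Bjerkevik~\cite{Bjerkevik}, and Dey and Xin~\cite{DX} compare intervals along diagonals. The weighted means are analogues of silhouettes~\cite{CFLRW}, whose Wasserstein stability is studied in~\cite{KL}. Our last counterexample adapts the thin-bridge construction of Botnan and Lesnick~\cite{BL}, which~\cite[Appendix~B]{LCB} applies to a competing representation.

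\paragraph{Outline.} Section~\ref{sec:background} fixes the vocabulary. Section~\ref{sec:scdr} defines S-CDRs and states our results, and Section~\ref{sec:examples} gives the examples that establish optimality. Section~\ref{sec:conclusion} concludes. The whole stability proof is in Appendix~\ref{app:proof}.

\section{Background}\label{sec:background}

In this section, we collect the few notions that we use. Fix a field $\Bbbk$ and an integer $n\ge1$, and order $\R^n$ coordinatewise. For $t\in\R$, write $\boldsymbol t=(t,\dots,t)$. A \emph{box} is a set $[u,v]=\{y:u\le y\le v\}$, and the \emph{cube} with center $x$ and radius $r$ is $R_{x,r}=[x-\boldsymbol r,x+\boldsymbol r]$. We write $\wedge$ for the minimum.

\paragraph{Multiparameter persistence modules.} A \emph{module} is a functor from the poset $\R^n$ to $\Bbbk$-vector spaces. A set $S\subseteq\R^n$ is \emph{convex} if $[u,v]\subseteq S$ for all $u,v\in S$; we use this word only in this order-theoretic sense.\footnote{Convex sets are Lebesgue measurable. Indeed, such a set is the intersection of an upset and a downset. The boundary of either is closed and meets each diagonal line at most once, so it is null by Fubini's theorem.} We identify a convex set $S$ with the module that is $\Bbbk$ on $S$ and $0$ elsewhere, with identity transition maps inside $S$. An \emph{interval} is a nonempty convex set in which any two points are joined by a finite sequence of successively comparable points. A \emph{candidate decomposition} is a direct sum $\M=\bigoplus_{i=1}^mM_i$ of $m\ge1$ intervals. For $u\le v$, it follows that
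\begin{equation}\label{eq:rank}
\M(u)\to\M(v)\text{ is nonzero}\iff [u,v]\subseteq M_i\text{ for some }i.
\end{equation}

\paragraph{Distances.} Modules $\M,\M'$ are \emph{$\eps$-interleaved}~\cite{Lesnick} if there are maps $\M(y)\to\M'(y+\beps)$ and $\M'(y)\to\M(y+\beps)$, natural in $y$, whose composites in both orders are the transition maps from $y$ to $y+2\beps$. Two candidate decompositions are \emph{$\eps$-matched} if there is a partial bijection between their summands such that paired summands are $\eps$-interleaved and unpaired summands are $\eps$-interleaved with $0$. The \emph{interleaving distance} $\di$ and the \emph{bottleneck distance} $\db$ are the respective infima of such $\eps\ge0$.

\section{S-CDRs and their stability}\label{sec:scdr}

In this section, we recall the representations of~\cite[Definition~2]{LCB}, and compare the printed bounds with the ones that we prove.

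\subsection{S-CDR definition}

\begin{definition}\label{def:scdr}
The \emph{weight} $w(S)$ of a convex set $S$ is the supremum of the radii of the cubes contained in $S$, with $\sup\varnothing=0$. Given $\delta>0$, $x\in\R^n$ and the \emph{window} $R=R_{x,\delta}$, the number $\phi_\delta(S)(x)\in[0,1]$ is defined in one of three ways:
\[
\text{(a) }\ \frac{w(S\cap R)}{\delta},\qquad
\text{(b) }\ \frac{\vol(S\cap R)}{\vol R},\qquad
\text{(c) }\ \sup\Big\{\frac{\vol Q}{\vol R}: Q\subseteq S\cap R\text{ a cube}\Big\}.
\]
For $p\in\{0,1\}$, the S-CDRs of $\M=\bigoplus_{i=1}^mM_i$ are
\[
V_{p,\delta}(\M)=\frac{\sum_i w(M_i)^p\,\phi_\delta(M_i)}{\sum_i w(M_i)^p},
\qquad
V_{\infty,\delta}(\M)=\max_i\phi_\delta(M_i).
\]
Here $V_{0,\delta}$ is the plain mean, and $V_{1,\delta}$ is defined when the weights are finite and not all zero.
\end{definition}

In~\cite{LCB}, the weight is defined with diagonal segments. This is equivalent, since a convex set contains a cube exactly when it contains its diagonal. Also, the proof and the algorithm in~\cite{LCB} use arbitrary boxes in (c), rather than cubes. Everything below holds for both readings.

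\subsection{Metric properties}

\paragraph{The printed statement.} Let $\M=\bigoplus_{i=1}^mM_i$ and $\M'=\bigoplus_{j=1}^{m'}M'_j$ be candidate decompositions. Write $\di$ and $\db$ for the distances between them, and set
\[
\Delta_p=\norm{V_{p,\delta}(\M)-V_{p,\delta}(\M')}_\infty .
\]
Under the hypothesis
\begin{equation}\tag{H}\label{eq:H}
\frac1m\sum_i w(M_i)\ge C\quad\text{and}\quad\frac1{m'}\sum_j w(M'_j)\ge C,\qquad C>0,
\end{equation}
\cite[Theorem~1]{LCB} asserts that, for every $\delta>0$,
\begin{align}
\Delta_0&\le 2\,(\db\wedge\delta)/\delta,\tag{P$_0$}\label{P0}\\
\Delta_1&\le (4+2/C)\,(\db\wedge\delta)/\delta,\tag{P$_1$}\label{P1}\\
\Delta_\infty&\le (\di\wedge\delta)/\delta.\tag{P$_\infty$}\label{Pinf}
\end{align}

\paragraph{Stability.} We prove the following version.

\begin{theorem}\label{thm:main}
Let $\M,\M'$ be candidate decompositions with $m$ and $m'$ summands, and let $\delta>0$. Set $\kappa=1$ for (a), and $\kappa=n$ for (b) and (c). Then
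\begin{align}
\Delta_0&\le \kappa\,\frac{\db\wedge\delta}{\delta}+\frac{|m-m'|}{\max(m,m')},\label{T0}\\
\Delta_1&\le \Big(\kappa+\frac\delta C\Big)\frac{\db\wedge\delta}{\delta}
 &&\text{if the weights are finite and \eqref{eq:H} holds},\label{T1}\\
\Delta_\infty&\le \kappa\,\frac{\di\wedge\delta}{\delta}&&\text{for (a) and (c)},\label{Tinf}\\
\Delta_\infty&\le \kappa\,\frac{\db\wedge\delta}{\delta}&&\text{for (b)}.\label{Tinfb}
\end{align}
\end{theorem}

Appendix~\ref{app:proof} contains the proof. The next result, proved in Section~\ref{sec:examples}, shows that nothing has been given up.

\begin{proposition}\label{prop:sharp}
Fix $n\ge2$, $\delta>0$, $C>0$ and one of (a), (b), (c). Among pairs with finite weights satisfying~\eqref{eq:H}, none of the coefficients $\kappa$ and $\kappa+\delta/C$ in Theorem~\ref{thm:main} can be lowered, and neither can the additive term in~\eqref{T0}. In~\eqref{Tinfb}, $\db$ cannot be replaced by $\di$, whatever the coefficient. The printed inequalities hold for all such pairs in exactly the following cases, and in these cases they follow from Theorem~\ref{thm:main}.
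\begin{center}\upshape
\begin{tabular}{ll}
\toprule
Printed inequality & Holds\\
\midrule
\eqref{P0}, for pairs with $m=m'$ & if and only if $\kappa\le2$\\
\eqref{P0}, for any given $m\ne m'$ & never\\
\eqref{P1} & if and only if $\kappa+\delta/C\le4+2/C$\\
\eqref{Pinf} & for (a) only\\
\bottomrule
\end{tabular}
\end{center}
\end{proposition}

For example, \eqref{T1} implies \eqref{P1} for all three representations and every $C$ when $n\le4$ and $\delta\le2$.

\begin{remark}
The convergence rates for $V_{\infty,\delta}$ in~\cite[Section~4.1]{LCB} use stability through~\eqref{Pinf}. By~\eqref{Tinf}, this step is valid for (a), and for (c) with an extra factor $n$. It is not valid for (b).
\end{remark}

\section{Examples and counterexamples}\label{sec:examples}

In this section, we prove Proposition~\ref{prop:sharp} with four examples, all satisfying~\eqref{eq:H}. They play no role in the proof of Theorem~\ref{thm:main}. Fix $n\ge2$ and $\delta,C>0$, let $0<\eps<1\wedge(\delta/2)$, and set $z=(3\delta,\dots,3\delta)$. We bound distances with Lemma~\ref{lem:corners} of Appendix~\ref{app:corners}: moving the corners of a set $\bigcup_{i,j}[b_i,d_j]$ by at most $\eps$ gives an $\eps$-interleaved module.

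\paragraph{Two cubes sharing a corner.} For $\rho\ge\delta$ and $0<r\le\rho$, let $J_r=\bigcup_{i,j\in\{1,2\}}[b_i,d_j]$, where
\[
b_1=-\boldsymbol r,\quad d_1=\boldsymbol r,\quad
b_2=(r,-r-2\rho,\dots,-r-2\rho),\quad d_2=(r+2\rho,-r,\dots,-r).
\]
The boxes $[b_1,d_1]$ and $[b_2,d_2]$ are cubes of radii $r$ and $\rho$. The other two boxes are flat, that is, they have a side of length zero. All four contain $(r,-r,\dots,-r)$, so $J_r$ is an interval. Any box $[u,v]\subseteq J_r$ lies in one of the four, as one sees by choosing $b_i\le u$ and $d_j\ge v$. In particular, $w(J_r)=\rho$.

Clearly $\phi_\delta(J_\delta)(0)=1$. For $r=\delta-\eps$, the window $R_{0,\delta}$ contains the first cube and meets the second in a cube of side $\eps$. Hence $\phi_\delta(J_{\delta-\eps})(0)$ equals $1-\eps/\delta$ for (a), $(1-\eps/\delta)^n+(\eps/(2\delta))^n$ for (b), and $(1-\eps/\delta)^n$ for (c). In all three cases,
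\begin{equation}\label{eq:expansion}
\phi_\delta(J_{\delta-\eps})(0)=1-\kappa\eps/\delta+O(\eps^2)\qquad(\eps\to0).
\end{equation}

\subsection{Optimality of the constants}

\paragraph{The constant $\kappa$.} Take $\rho=\max(\delta,C)$, $\M=J_\delta$ and $\M'=J_{\delta-\eps}$. Then $\di,\db\le\eps$, and all three S-CDRs reduce to $\phi_\delta$. By~\eqref{eq:expansion}, $\kappa$ cannot be lowered in~\eqref{T0}, \eqref{Tinf} or~\eqref{Tinfb}.

\paragraph{The constant $\kappa+\delta/C$.} Take an integer $N$ with $\rho:=(N+1)C\ge\delta$, and let
\[
\M=J_\delta\oplus(R_{z,\eps^2})^{\oplus N},\qquad \M'=J_{\delta-\eps}\oplus(R_{z,\eps})^{\oplus N}.
\]
Then $\db\le\eps$, and the small cubes miss $R_{0,\delta}$. Evaluating at $0$ gives
\[
\Delta_1\ge\frac{\rho}{\rho+N\eps^2}-\frac{\rho}{\rho+N\eps}\,\phi_\delta(J_{\delta-\eps})(0)
=\Big(\kappa+\frac{N}{N+1}\cdot\frac\delta C\Big)\frac\eps\delta+O(\eps^2).
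\]
Letting $\eps\to0$ and then $N\to\infty$ shows that the coefficient in~\eqref{T1} is optimal. The argument of~\cite{LCB} loses the dependence on $\delta$ when it bounds $\db$ by $2(\db\wedge\delta)/\delta$.

\subsection{Two discontinuities}

\paragraph{The mean, when $m\ne m'$.} Let $m<m'$ and $\rho=\max(\delta,m'C)$. Take
\[
\M=(R_{0,\rho})^{\oplus m},\qquad \M'=\M\oplus(R_{z,\eps/2})^{\oplus(m'-m)}.
\]
A small cube contains no pair $y,\,y+2\beps$, so it is $\eps$-interleaved with $0$, and $\db\le\eps$. The two values of $V_{0,\delta}$ at $0$ are $1$ and $m/m'$. Thus $\Delta_0\ge(m'-m)/m'$ for arbitrarily small $\db$. The argument of~\cite{LCB} reduces to $m=m'$ by appending zero summands, but doing so changes the mean.

\paragraph{The maximal volume, in the interleaving distance.} Consider (b), and take $\rho=\max(\delta,2C)$ and $\M=J_\rho$. Replace each $b_i$ by $b_i+\beps$ and each $d_j$ by $d_j-\beps$. The flat boxes become empty, and two cubes $Q_1,Q_2$ of radius $\rho-\eps\ge C$ remain. Every point of $Q_1$ has a smaller first coordinate and a larger second coordinate than every point of $Q_2$. The resulting module is therefore $\M'=Q_1\oplus Q_2$, and $\di\le\eps$.

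At $x=(\rho,-\rho,\dots,-\rho)$, the two cubes of $J_\rho$ each fill one of the $2^n$ orthants of the window. Hence $V_{\infty,\delta}(\M)(x)=2\cdot2^{-n}$, while $V_{\infty,\delta}(\M')(x)\le2^{-n}$. Thus $\Delta_\infty\ge2^{-n}$ for arbitrarily small $\di$. The argument of~\cite{LCB} moves an infimum over the summands of $\M'$ inside an integral over lines, although the best summand depends on the line.

\medskip
These four examples prove the optimality claims of Proposition~\ref{prop:sharp}. The table follows by comparing the optimal bounds with the printed ones.\qed

\section{Conclusion}\label{sec:conclusion}

The stability of S-CDRs rests on two elementary facts. An interleaving carries a shrunken copy of a set from one module to the other, and a convex subset of the window loses no more volume by shrinking than the window does. These facts also give the best constants.

\textbf{Limitations.} (1) Theorem~\ref{thm:main} is a corrected form of~\cite[Theorem~1]{LCB}, since the literal statement is false. (2) It holds for all $n\ge1$, but we prove optimality only for $n\ge2$. For $n=1$, the choices (a), (b), (c) coincide, and we obtain \eqref{Pinf}, \eqref{P0} for $m=m'$, and \eqref{P1} for $\delta\le2+3C$. We do not determine the exact range of \eqref{P1} in that case.

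\textbf{Future work.} By~\eqref{eq:rank}, the representations in~\eqref{Tinf} depend only on the ranks of the transition maps. It would be interesting to find a variant of (b) that is stable for $\di$ and still sees more than these ranks. The prunings of~\cite{Bjerkevik} are a natural tool to try.

\begin{thebibliography}{99}

\bibitem{Bjerkevik} H.~B. Bjerkevik. Stabilizing decomposition of multiparameter persistence modules. arXiv:2305.15550, 2023.

\bibitem{BL} M.~B. Botnan and M.~Lesnick. Algebraic stability of zigzag persistence modules. \emph{Algebraic \& Geometric Topology}, 18, 2018.

\bibitem{CFLRW} F.~Chazal, B.~T. Fasy, F.~Lecci, A.~Rinaldo, and L.~Wasserman. Stochastic convergence of persistence landscapes and silhouettes. arXiv:1312.0308, 2013.

\bibitem{DX} T.~K. Dey and C.~Xin. Computing bottleneck distance for multi-parameter interval decomposable persistence modules. arXiv:1803.02869, 2018.

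\bibitem{FMN} P.~Fang, W.~Mio, and T.~Needham. Landscape intervals: a geometric framework for multiparameter persistence landscapes. arXiv:2610.42090, 2026.

\bibitem{Frosini} P.~Frosini. Stable comparison of multidimensional persistent homology groups with torsion. \emph{Acta Applicandae Mathematicae}, 124, 2013.

\bibitem{KL} K.~Kim and H.~Lee. Topological causal effects. arXiv:2603.02289, 2026.

\bibitem{Landi} C.~Landi. The rank invariant stability via interleavings. In \emph{Research in Computational Topology}, pages 1--10. Springer, 2018.

\bibitem{Lesnick} M.~Lesnick. The theory of the interleaving distance on multidimensional persistence modules. \emph{Foundations of Computational Mathematics}, 15(3):613--650, 2015.

\bibitem{LCB} D.~Loiseaux, M.~Carri\`ere, and A.~J. Blumberg. A framework for fast and stable representations of multiparameter persistent homology decompositions. arXiv:2306.11170, June 2023. Conference version in \emph{Advances in Neural Information Processing Systems}, 36, 2023.

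\bibitem{Patel} A.~Patel. Generalized persistence diagrams. \emph{Journal of Applied and Computational Topology}, 1, 2018.

\bibitem{Puuska} V.~Puuska. Erosion distance for generalized persistence modules. arXiv:1710.01577, 2017.

\bibitem{Vipond} O.~Vipond. Multiparameter persistence landscapes. \emph{Journal of Machine Learning Research}, 21, 2020.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Fix $x\in\R^n$, the window $R=R_{x,\delta}$, and $0\le\eps\le\delta$. The \emph{erosion} of a convex set $S$ is
\[
S^\eps=\{y: y-\beps\in S\text{ and }y+\beps\in S\}.
\]
It is a convex subset of $S$, and $[u,v]^\eps=[u+\beps,v-\beps]$. Our first lemma passes erosions across an interleaving.

\begin{lemma}\label{lem:transfer}
Let $\M=\bigoplus_{i=1}^mM_i$ and $\M'=\bigoplus_{j=1}^{m'}M'_j$ be $\eps$-interleaved, where each summand is an interval or zero, and let $S\subseteq M_i$ be convex. If $S$ is a box, or if $m'=1$, then $S^\eps\subseteq M'_j$ for some $j$.
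\end{lemma}

\begin{proof}
Let $u\le v$ be points of $S^\eps$. Since $u-\beps$ and $v+\beps$ lie in $M_i$, the transition map of $\M$ between them is nonzero. The interleaving factors it as
\[
\M(u-\beps)\to\M'(u)\to\M'(v)\to\M(v+\beps).
\]
So the middle map is nonzero, and $[u,v]\subseteq M'_j$ for some $j$ by~\eqref{eq:rank}. If $S$ is a box and $S^\eps\neq\varnothing$, take $[u,v]=S^\eps$. If $m'=1$, let $u=v$ range over $S^\eps$.
\end{proof}

The second lemma bounds the volume that erosion removes.

\begin{lemma}\label{lem:loss}
If $S\subseteq R$ is convex, then $\vol S-\vol S^\eps\le(n\eps/\delta)\vol R$.
\end{lemma}

\begin{proof}
For $y\in\R^{n-1}\times\{0\}$, the set $\{t\in\R:y+\boldsymbol t\in S\}$ is a real interval, possibly empty. If its length is $\lambda_S(y)$, erosion shortens it by $\lambda_S(y)\wedge2\eps$, which is at most $\lambda_R(y)\wedge2\eps$. The map $(y,t)\mapsto y+\boldsymbol t$ preserves volume, so integrating over $y$ gives
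\[
\vol S-\vol S^\eps\le\vol R-\vol R^\eps=\big(1-(1-\eps/\delta)^n\big)\vol R\le(n\eps/\delta)\vol R.\qedhere
\]
\end{proof}

Together, the two lemmas treat the weight and the three representations at once.

\begin{proposition}\label{prop:max}
Let $\M,\M'$ be as in Lemma~\ref{lem:transfer}. For (a) and (c),
\[
|V_{\infty,\delta}(\M)(x)-V_{\infty,\delta}(\M')(x)|\le\kappa\eps/\delta.
\]
If $m=m'=1$, this also holds for (b), and $|w(M_1)-w(M'_1)|\le\eps$ when the weights are finite.
\end{proposition}

\begin{proof}
The number $V_{\infty,\delta}(\M)(x)$ is the supremum of the sizes of the \emph{test sets} contained in some $M_i\cap R$. For (a), test sets are cubes, and size is radius divided by $\delta$. For (b) they are convex sets, for (c) they are cubes (or boxes), and in both cases size is volume divided by $\vol R$. We count $\varnothing$ as a test set of size $0$.

If $S\subseteq M_i\cap R$ is a test set, then $S^\eps$ is a test set, and it lies in some $M'_j\cap R$ by Lemma~\ref{lem:transfer}. The size drops by at most $\kappa\eps/\delta$: for (a) because the radius drops by at most $\eps$, and for (b) and (c) by Lemma~\ref{lem:loss}. Take the supremum over $S$, and then exchange $\M$ and $\M'$. The same argument, applied to the radii of all cubes in $M_1$, bounds the difference of weights.
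\end{proof}

It remains to average.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All S-CDRs take values in $[0,1]$, so each inequality is trivial when the distance in it is at least $\delta$. It therefore suffices to prove it at $x$, with $\eps$ in place of the distance, whenever $\M,\M'$ are $\eps$-interleaved (for $\di$) or $\eps$-matched (for $\db$) and $\eps\le\delta$.

\textbf{Inequality~\eqref{Tinf}.} This is Proposition~\ref{prop:max}.

\textbf{Inequality~\eqref{Tinfb}.} Take an $\eps$-matching, assume $m\le m'$ by symmetry, and set $M_i=0$ for $m<i\le m'$. The two lists now have equally many unpaired summands. Pair these arbitrarily: two modules that are $\eps$-interleaved with $0$ are $\eps$-interleaved with each other, through the zero maps. After renumbering the $M'_j$, every $M_i$ is $\eps$-interleaved with $M'_i$. Write $\phi_i=\phi_\delta(M_i)(x)$ and $\phi'_i=\phi_\delta(M'_i)(x)$. For each of (a), (b), (c), Proposition~\ref{prop:max} applied to the pair $M_i,M'_i$ gives
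\begin{equation}\label{eq:pairs}
|\phi_i-\phi'_i|\le\kappa\eps/\delta\qquad(1\le i\le m').
\end{equation}
Taking maxima proves~\eqref{Tinfb}.

\textbf{Inequalities~\eqref{T0} and~\eqref{T1}.} Keep this pairing, and let $p\in\{0,1\}$. Set $a_i=w(M_i)^p$ for $i\le m$, $a_i=0$ for $i>m$, and $a'_i=w(M'_i)^p$ for all $i$. Let $V=V_{p,\delta}(\M)(x)$ and $V'=V_{p,\delta}(\M')(x)$. Since $\sum_ia_i(V-\phi_i)=0$, we have
\[
(V-V')\sum_ia'_i=\sum_ia'_i(\phi_i-\phi'_i)+\sum_i(a'_i-a_i)(V-\phi_i).
\]
By~\eqref{eq:pairs} and $|V-\phi_i|\le1$, it follows that
\[
|V-V'|\le\frac{\kappa\eps}{\delta}+\frac{\sum_i|a'_i-a_i|}{\sum_ia'_i}.
\]
For $p=0$, the last fraction equals $(m'-m)/m'$. For $p=1$, it is at most $m'\eps/(m'C)=\eps/C$, by Proposition~\ref{prop:max} and~\eqref{eq:H}.
\end{proof}

\section{Interleavings from corners}\label{app:corners}

In this section, we prove the standard fact that bounds the distances in our examples.

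\begin{lemma}\label{lem:corners}
Let $S=\bigcup_{i,j}[b_i,d_j]$ and $S'=\bigcup_{i,j}[b'_i,d'_j]$, where $\norm{b_i-b'_i}_\infty\le\eps$ and $\lVert d_j-d'_j\rVert_\infty\le\eps$ for all $i,j$. Then $S$ and $S'$ are convex and $\eps$-interleaved.
\end{lemma}

\begin{proof}
Let $U=\{y:y\ge b_i\text{ for some }i\}$ and $W=\{y\in U:y\not\le d_j\text{ for all }j\}$, and define $U',W'$ likewise. These are upsets, and $S=U\setminus W$. Hence $S$ is convex, and as a module it is the quotient of $U$ by its submodule $W$. The same holds for $S'$.

The hypothesis gives $U+\beps\subseteq U'$ and $W+\beps\subseteq W'$, and symmetrically. So the identity of $\Bbbk$ defines natural maps $U(y)\to U'(y+\beps)$ and $U'(y)\to U(y+\beps)$. They form an $\eps$-interleaving and send $W$ and $W'$ into each other, so they descend to an $\eps$-interleaving of the quotients.
\end{proof}

\end{document}
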